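# The Worst-Case Cost of Output Quantization for Arbitrarily Varying Channels under Maximum Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much of the deterministic maximum error capacity of a finite Arbitrarily Varying Channel (AVC) is guaranteed to survive output quantization. Every output symbol passes through the same $L$-level quantizer, which may be stochastic and is optimized for the channel. Consider all AVCs with $k$ inputs and capacity at least $\varepsilon$, where $\varepsilon$ is small. For $k=2$ the guaranteed rate is of order $\varepsilon^{L/(L-1)}$. For $k\ge3$ it is zero if $L\le k$, and otherwise of order $\varepsilon^{1+1/\nu}$ with $\nu=\lfloor (L-1)/k\rfloor+\lfloor (L-2)/k\rfloor$. The bounds match up to factors depending only on $k$, even among left-invertible channels. The case $L=2$ settles the worst-case order of a capacity lower bound of Arendt, Nötzel and Boche. For the same class of channels with $k=2$, we also determine the order of the guaranteed rate when the jammer must hold its state over synchronized blocks and each position of a block has its own quantizer.

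***Index Terms*—Arbitrarily varying channel, maximum error capacity, output quantization, block-restricted jamming.**

## I. Introduction

A receiver in a shared frequency band has to cope with interference whose statistics it does not know. It also has to represent each observation by a few bits before decoding begins. These requirements interact, since a quantizer suited to one interference pattern may discard the information needed under another. We ask which rate can be promised with a given resolution if only the capacity of the unquantized link is known.

The standard model for unknown interference is the Arbitrarily Varying Channel (AVC) [2]. Under the maximum error criterion, each input corresponds to a convex set of output distributions that the jammer can produce. Kiefer and Wolfowitz showed that deterministic codes achieve a positive rate exactly when two of these sets are disjoint [3]. Ahlswede and Wolfowitz found the capacity for binary outputs [4], and Csiszár and Körner gave a general lower bound [5].

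Arendt, Nötzel and Boche proved that some one-bit quantizer always preserves positivity of the capacity [1, Lemma 3 and Theorem 2]. Together with [4], this yields a computable lower bound. They did not quantify how much is lost, or how much further output levels would recover.

Without a jammer, quantization is well understood. Optimal quantizers for binary inputs can be computed efficiently [7], and the worst additive loss with $k$ inputs and $L$ levels is of order $L^{-2/(k-1)}$ [8]. The work closest to ours is by Bhatt, Nazer, Ordentlich and Polyanskiy [9], whose worst-case formulation we adopt. They show that, for fixed $k$, one bit retains order $\varepsilon/\log(1/\varepsilon)$ of a small mutual information $\varepsilon$. Pensia, Jog and Loh show that the loss is also at most logarithmic in binary hypothesis testing, even under contamination in total variation [10].

We show that AVCs behave differently. With binary inputs the worst-case loss is a power of the capacity. With $k\ge3$ inputs no guarantee exists until the quantizer has $k+1$ levels. We find the exact exponent for every $k$ and $L$. For binary inputs we also show how the block restriction of [1] interpolates between this power law and the logarithmic law of [9].

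The achievability proofs use familiar tools: minimax tests between convex sets [11], unbiased rounding to geometric grids [12] and to simplex vertices [13], and separate quantizers for separate scales, as in one-bit mean estimation [14]. The main new ingredient is a family of AVCs on which every quantizer with a nontrivial kernel loses a power of the capacity.

**Outline of the paper.** Section II fixes the notation and the model. Section III gives matching lower and upper bounds on the quantized capacity. Section IV treats block-restricted jamming. Lemmas 2–5 are proved in the Appendix.

## II. Notation, Definitions and Channel Models

All alphabets and state sets are finite, and logarithms are natural. We write $[L]:=\{1,\dots,L\}$. The distributions on $\mathcal Y$ form the set $\mathcal P(\mathcal Y)$, and the channels from $\mathcal X$ to $\mathcal Y$ form the set $\mathcal C(\mathcal X,\mathcal Y)$. A channel is *left-invertible* if it is injective as a linear map. The input alphabet is $\mathcal X=[k]$ with $k\ge2$, and $u$ is the uniform distribution on it. The letters $c,c'$ denote positive constants that depend only on $k$ and may change from line to line.

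Let $Z:=\{t\in\mathbb R^k:\sum_xt_x=0\}$, with Euclidean norm $|\cdot|$. With $\kappa:=\sqrt{1-1/k}$ and the standard basis $(e_i)$, the unit vectors $v_i:=(e_i-u)/\kappa$ form a regular simplex in $Z$. We use three facts.

* **(G1)** Every $t\in Z$ with $|t|\le1/k$ is a convex combination of the $v_i$, with weights $1/k+\kappa t_i$.
* **(G2)** Consequently, $\max_i\langle a,v_i\rangle\ge|a|/k$ for all $a\in Z$.
* **(G3)** If $\min_i\mu_i\le0\le\max_i\mu_i$, then $|\sum_i\mu_iv_i|\ge\frac12(\max_i\mu_i-\min_i\mu_i)\ge\frac1{2k}\sum_i|\mu_i|$.

**Definition 1 (AVC and Maximum Error Capacity).** An AVC is a family $\mathcal W=(W_s)_{s\in\mathcal S}$ in $\mathcal C(\mathcal X,\mathcal Y)$, used memorylessly with an arbitrary state sequence. Its capacity $C(\mathcal W)$ is the supremum of the rates achievable by deterministic codes whose error probability, maximized over messages and state sequences, tends to zero. The AVC is left-invertible if it is so as a channel from $\mathcal X\times\mathcal S$ to $\mathcal Y$.

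**Definition 2 (Maximum Error Symmetrizability).** Let $\mathcal A_x:=\operatorname{conv}\{W_s(\cdot|x):s\in\mathcal S\}$. Inputs $x,x'$ are *confusable* if $\mathcal A_x\cap\mathcal A_{x'}\ne\emptyset$. The AVC is *symmetrizable* if all pairs of inputs are confusable. We write $\widehat{\mathcal W}$ for the set of channels $V$ with $V(\cdot|x)\in\mathcal A_x$ for all $x$.

**Definition 3 (Quantized Capacity and Guaranteed Rate).** For $L\ge2$, let
$$
C_L(\mathcal W):=\sup_{Q\in\mathcal C(\mathcal Y,[L])}C(Q\circ\mathcal W),
$$
$$
\Gamma_{k,L}(\varepsilon):=\inf\{C_L(\mathcal W):|\mathcal X|=k,\ C(\mathcal W)\ge\varepsilon\}.
$$

As in [1], the quantizer may be stochastic, and the decoder sees only its output. By [4], the lower bound of [1, Theorem 2] is $C_2(\mathcal W)$.

To describe the exponent, put $\ell:=L$ if $k=2$ and $\ell:=L-1$ if $k\ge3$, and set
$$
\nu(k,L):=\lfloor\ell/k\rfloor+\lfloor(\ell-1)/k\rfloor .
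$$
Thus $\nu(2,L)=L-1$, and $\nu(k,L)=0$ exactly when $k\ge3$ and $L\le k$. Define $N(2q-1):=qk$ and $N(2q):=qk+1$. Then $\nu=\nu(k,L)$ satisfies
$$
N(\nu)\le\ell<N(\nu+1)\le L+k. \tag{1}
$$

## III. Quantization and Maximum Error Capacity

We rely on the following classical results.

**Lemma 1 (Capacity Bounds).** Let $\mathcal W$ be an AVC.

1. If $\mathcal W$ is symmetrizable, then $C(\mathcal W)=0$ [3].
2. $C(\mathcal W)\le\max_pI(p;V)$ for every $V\in\widehat{\mathcal W}$ [6, Ch. 12].
3. For every $p\in\mathcal P(\mathcal X)$, we have $C(\mathcal W)\ge\min\{\min_{V\in\widehat{\mathcal W}}I(p;V),\,D(p)\}$ [5]. Here $D(p)$ is the minimum of $I(X;X')$ over all pairs $(X,X')$ that have both marginals $p$ and are confusable with probability one.

These bounds let us replace the capacity by a quadratic quantity. Put $f_x(t):=2t_x-|t|^2$, and call a map $g:\mathcal Y\to Z$ a *score*. Define
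$$
\chi(V):=\max_g\sum_{x,y}V(y|x)f_x(g(y)),\qquad
\Delta(\mathcal W):=\max_g\sum_x\min_{P\in\mathcal A_x}\mathbb E_Pf_x(g(Y)).
$$

**Lemma 2 (Quadratic Proxy).** Both maxima are attained by scores with $|g|\le1$. For fixed alphabets and state set, both are continuous in the transition probabilities. Moreover,
$$
\Delta(\mathcal W)=\min_{V\in\widehat{\mathcal W}}\chi(V),\qquad \max_pI(p;V)\le kI(u;V)\le k\chi(V).
$$
Every AVC satisfies $C(\mathcal W)\le k\Delta(\mathcal W)$. If $\mathcal W$ is non-symmetrizable or $k=2$, then also $C(\mathcal W)\ge\Delta(\mathcal W)/k^3$.

Our quantizers round an optimal score to the vertices of nested simplices.

**Lemma 3 (Unbiased Rounding).** Let $\nu\ge1$ be an integer, $0<\eta\le1$ and $K:=2k^2\eta^{-1/\nu}$. There is a set $\mathcal G\subset Z$ of at most $N(\nu)$ points with the following property. For every $t\in Z$ with $|t|\le1$, some $\mathcal G$-valued random vector $G$ satisfies $\mathbb EG=t$ and $\mathbb E|G|^2\le K(|t|^2+\eta)$.

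**Theorem 1 (Lower Bound on the Quantized Capacity).** *Let $\nu=\nu(k,L)\ge1$. Every AVC with $k$ inputs and $C(\mathcal W)\ge\varepsilon>0$ satisfies*
$$
C_L(\mathcal W)\ge\frac{\varepsilon^{1+1/\nu}}{8k^8}.
$$

*Proof of Theorem 1.* Lemma 2 gives $\Delta(\mathcal W)\ge\varepsilon/k$ and an optimal score $g$ with $|g|\le1$. Apply Lemma 3 with $\eta=\varepsilon/(2k^2)$, so that $K\le4k^4\varepsilon^{-1/\nu}$. Let $Q$ map $y$ to the random rounding $G$ of $g(y)$. Then
$$
\mathbb E[f_x(G/K)\mid y]\ge\frac{f_x(g(y))-\eta}{K}.
$$
It follows that
$$
\Delta(Q\circ\mathcal W)\ge\sum_x\min_s\mathbb E[f_x(G/K)\mid x,s]\ge\frac{\Delta(\mathcal W)-k\eta}{K}\ge\frac{\varepsilon^{1+1/\nu}}{8k^5}. \tag{2}
$$
By (1), $Q$ uses at most $\ell$ levels. For $k=2$, Lemma 2 finishes the proof.

For $k\ge3$ one level is still free. Since $C(\mathcal W)>0$, two sets $\mathcal A_x,\mathcal A_{x'}$ are disjoint. Strict separation gives $\phi:\mathcal Y\to[0,1]$ with
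$$
\min_{P\in\mathcal A_x}\mathbb E_P\phi>\max_{P\in\mathcal A_{x'}}\mathbb E_P\phi.
$$
For $0<\tau\le1$, let $Q_\tau$ output the free level with probability $\tau\phi(y)$ and act as $Q$ otherwise. The probability of that level separates $x$ from $x'$, so $Q_\tau\circ\mathcal W$ is non-symmetrizable. Hence $C_L(\mathcal W)\ge\Delta(Q_\tau\circ\mathcal W)/k^3$. Let $\tau\to0$ and use continuity and (2). ∎

We next construct channels on which Theorem 1 is tight. Fix
$$
\theta:=\frac1{20k},\qquad\rho:=\frac1{200k^4},\qquad\varepsilon_k:=\frac{\rho^2}{2k^2}.
$$
The *shell* of radius $r$ is the set $\{rv_1,\dots,rv_k\}$.

**Definition 4 (Shell AVC).** Let $0<\eta\le\rho^2$. Let $\mathcal T$ consist of finitely many shells with radii in $[\sqrt\eta,\rho]$, and possibly the origin. Assume that $\mathcal T$ contains the shell of radius $\rho$ and a point of norm at most $\sqrt\eta$. A *shell AVC* is an AVC $\mathcal U$ with output alphabet $\mathcal T$ and
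$$
\mathcal A_x=\Big\{P\in\mathcal P(\mathcal T):\sum_tP(t)f_x(t)\ge\eta\Big\}\quad\text{for all }x.
$$

These polytopes are nonempty because $f_x(\rho v_x)\ge\rho-\rho^2>\eta$. Each is a simplex cut by one half-space, so it has at most $|\mathcal T|^2$ vertices. Listing the vertices yields a shell AVC with at most $|\mathcal T|^2$ states. The score $g(t)=t$ shows that
$$
\Delta(\mathcal U)\ge k\eta. \tag{3}
$$

If $k\ge3$ and $x\ne x'$, the uniform distribution on $\{\rho v_x,\rho v_{x'}\}$ gives both $f_x$ and $f_{x'}$ a mean of at least $\rho/3-\rho^2>\eta$. Thus, for $k\ge3$,
$$
\mathcal A_x\cap\mathcal A_{x'}\text{ contains a nonempty relatively open subset of }\mathcal P(\mathcal T). \tag{4}
$$

On a shell AVC, every useful quantizer must perform a nearly unbiased rounding.

**Lemma 4 (Quantizers Induce Roundings).** Let $\mathcal U$ be a shell AVC, and let $Q$ be a channel on $\mathcal T$ with $\Delta(Q\circ\mathcal U)>0$. There are $K\ge1$ and a $Z$-valued function $G$ of the output of $Q$ such that $\Delta(Q\circ\mathcal U)\le c\eta/K$ and
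$$
\begin{aligned}
|\mathbb E[G\mid t]-t|&\le\theta|t| &&\text{for } t\in\mathcal T\setminus\{0\},\\
\mathbb E[|G|^2\mid t]&\le K(|t|^2+\eta) &&\text{for } t\in\mathcal T.
\end{aligned}\tag{5}
$$

For widely spaced shells, a small value of $K$ forces $Q$ to be left-invertible.

**Lemma 5 (Loss under Non-Invertible Quantization).** Let $\nu\ge0$ be an integer, $B>1$, $\eta:=\rho^2B^{-\nu}$ and $p:=\lfloor\nu/2\rfloor+1$. Let $\mathcal T$ consist of the shells with radii $\rho_j:=\rho B^{j-p}$, $j\in[p]$, together with the origin if $\nu$ is odd. Then $\mathcal T$ meets the conditions of Definition 4 and has $N(\nu+1)$ points. If $\mathcal U$ is a corresponding shell AVC and $Q$ is a channel on $\mathcal T$ that is not left-invertible, then
$$
\Delta(Q\circ\mathcal U)\le c\eta/B.
$$

**Theorem 2 (Matching Upper Bound).** *Let $k,L\ge2$, $\nu=\nu(k,L)$ and $0<\varepsilon<\varepsilon_k$. If $\nu\ge1$, then*
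$$
\Gamma_{k,L}(\varepsilon)\le c\,\varepsilon^{1+1/\nu},
$$
*where $c$ depends only on $k$. If $\nu=0$, then $\Gamma_{k,L}(\varepsilon)=0$. Both statements remain true when the infimum is restricted to left-invertible AVCs with at most $(L+k)^2$ states.*

**Remark 1.** Theorems 1 and 2 give the following orders for $\Gamma_{k,L}(\varepsilon)$ as $\varepsilon\to0$.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $k=2$ | $\varepsilon^2$ | $\varepsilon^{3/2}$ | $\varepsilon^{4/3}$ | $\varepsilon^{5/4}$ | $\varepsilon^{6/5}$ | $\varepsilon^{7/6}$ | $\varepsilon^{8/7}$ |
| $k=3$ | 0 | 0 | $\varepsilon^2$ | $\varepsilon^{3/2}$ | $\varepsilon^{3/2}$ | $\varepsilon^{4/3}$ | $\varepsilon^{5/4}$ |
| $k=4$ | 0 | 0 | 0 | $\varepsilon^2$ | $\varepsilon^{3/2}$ | $\varepsilon^{3/2}$ | $\varepsilon^{3/2}$ |

The column $L=2$ describes the bound of [1]. For $k\ge3$, that bound is positive for each channel of positive capacity, but it can be arbitrarily small while the capacity stays at least $\varepsilon_k$.

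**Remark 2.** The case $k\ge3$ differs because a quantizer has two separate tasks. It must keep one pair of the sets $\mathcal A_x$ disjoint, and it must keep all $k$ sets far from having a common point. The proof shows that the first task can use up a whole output level.

*Proof of Theorem 2.* If $\nu\ge1$, apply Lemma 5 with $B=(\varepsilon_k/\varepsilon)^{1/\nu}$, so that $\eta=2k^2\varepsilon$. If $\nu=0$, take any $B>1$. In that case $\eta=\rho^2$, and the construction does not depend on $B$. Let $\mathcal U$ be the resulting shell AVC, with at most $|\mathcal T|^2\le(L+k)^2$ states.

For $0\le\tau\le1/2$, define $\mathcal W^\tau$ on the output alphabet $\mathcal T\sqcup(\mathcal X\times\mathcal S)$ as follows. With probability $\tau$ it outputs $(x,s)$, and otherwise it acts as $\mathcal U$. For $\tau>0$ this AVC is left-invertible and non-symmetrizable. Extending the score in (3) by zero and applying Lemma 2 gives
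$$
C(\mathcal W^\tau)\ge(1-\tau)\eta/k^2\ge\varepsilon .
$$

We bound $\gamma:=\limsup_{\tau\downarrow0}C_L(\mathcal W^\tau)$, and may assume $\gamma>0$. Choose $\tau_n\downarrow0$ and $L$-level quantizers $Q_n$ with $0<C(Q_n\circ\mathcal W^{\tau_n})\to\gamma$. Along a subsequence the $Q_n$ converge. Let $Q$ be the restriction of their limit to $\mathcal T$. Lemma 2 yields
$$
\gamma\le k\,\Delta(Q\circ\mathcal U). \tag{6}
$$

We claim that $\operatorname{rank}Q\le\ell$. This is clear for $k=2$, so let $k\ge3$. Each AVC $Q_n\circ\mathcal W^{\tau_n}$ has a non-confusable pair of inputs. The two corresponding convex sets are strictly separated by a unit vector $a_n\in\mathbb R^L$, which we may take orthogonal to the all-ones vector $\mathbf 1$. Along a further subsequence the ordered pair $(x,x')$ is fixed and $a_n\to a$. For the sets $\mathcal A_x$ of $\mathcal U$ we obtain
$$
\langle a,QP\rangle\ge\langle a,QP'\rangle\qquad\text{for all }P\in\mathcal A_x,\ P'\in\mathcal A_{x'}.
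$$
By (4), the linear function $P\mapsto\langle a,QP\rangle$ equals a constant $a_0$ on a relatively open subset of $\mathcal P(\mathcal T)$, and hence on all of it. Therefore $(a-a_0\mathbf 1)^{\mathsf T}Q=0$. Since $a$ is a unit vector orthogonal to $\mathbf 1$, we have $a-a_0\mathbf 1\ne0$. Thus $\operatorname{rank}Q\le L-1=\ell$.

By (1), $\ell<|\mathcal T|$, so $Q$ is not left-invertible. Lemma 5 and (6) give $\gamma\le c\eta/B$. For $\nu\ge1$ we have $\eta/B\le(2k^2/\varepsilon_k)\,\varepsilon^{1+1/\nu}$. For $\nu=0$ we let $B\to\infty$. Since $\Gamma_{k,L}(\varepsilon)\le\gamma$, the theorem follows. ∎

## IV. Block-Restricted Jamming

A $J$-block-restricted jammer [1] must hold its state constant on consecutive blocks of $J$ symbols, synchronized with the code. The receiver can then observe one state through several quantizers. Throughout this section $k=2$, so $c$ and $c'$ are absolute constants.

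**Definition 5 (Scheduled Quantization).** A *schedule* is a tuple $Q_1,\dots,Q_J\in\mathcal C(\mathcal Y,[L])$, where $Q_j$ acts on the $j$-th symbol of each block. The best rate per channel use is
$$
C_{L,J}(\mathcal W):=\sup_{Q_1,\dots,Q_J}\frac1J\,C\big((Q_1W_s\otimes\dots\otimes Q_JW_s)_{s\in\mathcal S}\big).
$$

We compare this rate with $C(\mathcal W)$, the unquantized capacity against the unrestricted jammer. The relevant loss factor is
$$
F_{L,J}(\varepsilon):=1+J\Big(\varepsilon^{-\frac1{J(L-1)}}-1\Big).
$$

**Theorem 3.** *Let $J\ge1$ and $L\ge2$. Every binary-input AVC with $C(\mathcal W)\ge\varepsilon>0$ satisfies $C_{L,J}(\mathcal W)\ge c\,\varepsilon/F_{L,J}(\varepsilon)$.*

*Proof of Theorem 3.* Use the rounding from the proof of Theorem 1 with $\nu=J(L-1)$. The set $\mathcal G$ has at most $N(\nu)=\nu+1$ points. Let $g_0$ be one of least norm, and split the others into groups $\mathcal G_1,\dots,\mathcal G_J$ of size at most $L-1$. The quantizer $Q_j$ performs the rounding and reports the result if it lies in $\mathcal G_j$. Otherwise it outputs a blank.

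The sender repeats each input $J$ times. Given $(x,s)$, the roundings $G_1,\dots,G_J$ within a block are independent copies of $G$. The decoder can compute
$$
H:=g_0+\sum_{j=1}^J(G_j-g_0)\,\mathbb 1\{G_j\in\mathcal G_j\}.
$$
Conditionally on $(x,s)$, we have $\mathbb EH=\mathbb EG$. Independence and $|G-g_0|\le2|G|$ give
$$
\mathbb E|H|^2\le|\mathbb EG|^2+\mathbb E|G-g_0|^2\le5\,\mathbb E|G|^2 .
$$
Hence $\mathbb Ef_x(H/(5K))\ge\frac15\mathbb Ef_x(G/K)$. Using (2), and applying Lemma 2 to the binary-input AVC formed by one block, we get
$$
C_{L,J}(\mathcal W)\ge\frac{c\,\varepsilon}{Je^{T/J}},\qquad T:=\frac{\log(1/\varepsilon)}{L-1}. \tag{7}
$$
If $J\le T$, then $Je^{T/J}\le2F_{L,J}(\varepsilon)$ and we are done.

Otherwise let $J':=\lceil T\rceil\le J$. Cut each block into $\lfloor J/J'\rfloor$ sub-blocks of length $J'$ and leave the rest unused. The state is constant on each sub-block, so $C_{L,J}\ge\frac12C_{L,J'}$. Now apply (7) with $J'$ and note that $J'e^{T/J'}\le e(1+T)\le eF_{L,J}(\varepsilon)$. ∎

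**Theorem 4.** *For all $J\ge1$, $L\ge2$ and $0<\varepsilon<\varepsilon_2$, there is a binary-input AVC with $C(\mathcal W)\ge\varepsilon$ and $C_{L,J}(\mathcal W)\le c'\varepsilon/F_{L,J}(\varepsilon)$.*

**Remark 3.** For one-bit quantizers and fixed $J$, the guaranteed rate is therefore of order $\varepsilon^{1+1/J}$, and an inner repetition code attains it. As $J\to\infty$, the loss factor tends to $1+\log(1/\varepsilon)/(L-1)$. This is the order found in [9] for channels without a jammer.

*Proof of Theorem 4.* Identify $Z$ with $\mathbb R$, so that $v_1=1$ and $v_2=-1$. Let $\eta=4\varepsilon$. Let $\mathcal T$ consist of shells whose radii run from $\sqrt\eta$ to $\rho$, with consecutive ratios at most 2. As states we take finitely many pairs $s=(P_1,P_2)\in\mathcal A_1\times\mathcal A_2$, including all pairs of vertices, and set $W_s(\cdot|x)=P_x$. This is a shell AVC. By (3) and Lemma 2, $C(\mathcal W)\ge\varepsilon$.

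By uniform continuity of $\chi$, we can choose the states so densely that
$$
\min_s\chi(\bar QW_s)\le\Delta(\bar Q\circ\mathcal W)+\varepsilon^2\qquad\text{for all }\bar Q\in\mathcal C(\mathcal T,[J]\times[L]).
$$
Fix a schedule and put $\bar Q(j,z|t):=Q_j(z|t)/J$. Let the jammer always use a minimizing state $s$. By additivity of the capacity of memoryless channels and Lemma 2, the rate is at most
$$
\frac1J\sum_j\max_pI(p;Q_jW_s)\le2I(u;\bar QW_s)\le2\Delta(\bar Q\circ\mathcal W)+2\varepsilon^2 .
$$
Bernoulli's inequality gives $F_{L,J}(\varepsilon)\le1/\varepsilon$, so $\varepsilon^2\le\varepsilon/F_{L,J}(\varepsilon)$. We may therefore assume $\Delta(\bar Q\circ\mathcal W)>0$. With $G(j,z)$ and $K$ from Lemma 4, it remains to show that $F_{L,J}(\varepsilon)\le cK$.

Let $b_j$ be a value of $G(j,\cdot)$ of least modulus. Put $\bar b:=\frac1J\sum_jb_j$ and $D(j,z):=G(j,z)-b_j$. Then $|D|\le2|G|$, and (5) gives, for positive $t\in\mathcal T$,
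$$
\bar b^2\le\mathbb E[G^2\mid\sqrt\eta\,]\le2K\eta,\qquad\mathbb E[D\mid t]\ge t/2-\bar b,\qquad\mathbb E[D^2\mid t]\le8Kt^2 .
$$
Let $d_1\le\dots\le d_n$ be the positive values of $D$, and let $n'$ be the number of negative values, both counted with multiplicity. Then $n+n'\le\nu:=J(L-1)$.

Values above $32Kt$ contribute at most $t/4$ to $\mathbb E[D\mid t]$, and each output has probability at most $1/J$. For every real $r\in[\sqrt\eta,\rho]$ there is a $t\in\mathcal T\cap[r/2,r]$. Hence
$$
r\le8\bar b+\frac8J\sum_{i:\,d_i\le32Kr}d_i . \tag{8}
$$
For $0\le i\le n$, put $r_i:=\max\{\sqrt\eta,8\bar b\}+\frac8J(d_1+\dots+d_i)$. Suppose $r_i<\rho$. For every $r\in(r_i,\rho]$, the sum in (8) must contain an index larger than $i$. Letting $r\downarrow r_i$ shows that $i<n$ and $d_{i+1}\le32Kr_i$. Thus $r_{i+1}\le(1+\xi)r_i$ with $\xi:=256K/J$. Iterating, and repeating the argument for negative $t$, we obtain
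$$
\rho\le\max\{\sqrt\eta,8\bar b\}(1+\xi)^n,\qquad\rho\le\max\{\sqrt\eta,-8\bar b\}(1+\xi)^{n'} .
$$

One of the two maxima equals $\sqrt\eta$. If $n=n'=\nu/2$, this gives $\rho^2/\eta\le(1+\xi)^\nu$. Otherwise $2\min\{n,n'\}\le\nu-1$, and so $\rho^2/\eta\le128K(1+\xi)^{\nu-1}$. Since $\nu\xi\ge\max\{256K,\xi\}$ and $K\ge1$, both cases imply $\rho^2/\eta\le2\nu\xi(1+\xi)^{\nu-1}$. The binomial theorem now gives
$$
\frac1\varepsilon\le\nu\,\frac{8\xi}{\rho^2}(1+\xi)^{\nu-1}\le\Big(1+\xi+\frac{8\xi}{\rho^2}\Big)^{\nu}.
$$
Hence $J(\varepsilon^{-1/\nu}-1)\le256(1+8/\rho^2)K$, which proves $F_{L,J}(\varepsilon)\le cK$. ∎

## V. Conclusion

For small capacities, we determined the rate guaranteed by a memoryless $L$-level quantizer on an AVC, up to factors depending only on the number $k$ of inputs. The one-bit bound of [1] is quadratic in the capacity in the worst case for binary inputs. For larger input alphabets, a uniform guarantee requires exactly $k+1$ levels. Left-invertibility of the channel does not improve these conclusions. For binary inputs, a synchronized block restriction reduces the loss from a power to a logarithm as the blocks grow. We have not determined the best dependence of the constants on $k$, or the block-restricted law for $k\ge3$.

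## Appendix

Lemmas 2 and 3 supply the achievability arguments. Lemma 4 extracts a rounding scheme from an arbitrary quantizer by duality, and Lemma 5 tests that scheme against a vector in the quantizer's kernel.

*Proof of Lemma 2.* Let $\pi_y$ be the posterior of a uniform input given the output $y$ of $V$. For $t\in Z$,
$$
\sum_xV(y|x)f_x(t)=k\Pr(Y=y)\big(2\langle\pi_y-u,t\rangle-|t|^2\big).
$$
This is maximized by $t=\pi_y-u$, which has norm at most 1. Hence $\chi(V)=k\,\mathbb E|\pi_Y-u|^2\le k$.

The objective defining $\chi$ is concave in $g$ and linear in $V$. Apply the minimax theorem on the compact convex sets $\{g:|g|\le1\}$ and $\widehat{\mathcal W}$. It shows that the maximum defining $\Delta$, restricted to $|g|\le1$, equals $\min_V\chi(V)$. No unrestricted score can exceed this value. Continuity follows because the scores range over a compact set and the minima may be taken over the finitely many states.

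Pinsker's inequality and the bound of relative entropy by $\chi^2$-divergence give $\frac12|\pi-u|^2\le D(\pi\|u)\le k|\pi-u|^2$. Therefore
$$
\chi(V)/(2k)\le I(u;V)\le\chi(V).
$$
For any $p$ we can write $u=\frac1kp+(1-\frac1k)p'$ with a distribution $p'$. Concavity then gives $I(p;V)\le kI(u;V)$. With Lemma 1(2), this proves $C\le k\Delta$.

Suppose that $x,x'$ are not confusable. Every joint distribution admissible for $D(u)$ vanishes at $(x,x')$ and $(x',x)$. Hence $D(u)\ge-\log(1-2/k^2)\ge2/k^2$. Since $\Delta\le k$, Lemma 1(3) gives
$$
C\ge\min\{\Delta/(2k),\,2/k^2\}\ge\Delta/k^3 .
$$
Finally, if $k=2$ and $\mathcal W$ is symmetrizable, some $V\in\widehat{\mathcal W}$ has equal rows, so $\Delta=0$. ∎

*Proof of Lemma 3.* Put $B:=\eta^{-1/\nu}$, $q:=\lceil\nu/2\rceil$ and $r_j:=B^{j-q}$ for $j\in[q]$. Let $\mathcal G$ consist of the points $kr_jv_i$, together with the origin if $\nu$ is even. We have $r_q=1$. Moreover, $r_1^2=B^2\eta$ for even $\nu$ and $r_1^2=B\eta$ for odd $\nu$.

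Let $G_0=0$ for even $\nu$, and let $G_0$ be uniform on $\{kr_1v_i\}_i$ for odd $\nu$. In both cases $\mathbb EG_0=0$ and $\mathbb E|G_0|^2\le k^2B\eta$. For $t=0$ take $G=G_0$.

For $t\ne0$, let $j$ be the least index with $|t|\le r_j$. With probability $|t|/r_j$, draw $G$ from a distribution on $\{kr_jv_i\}_i$ with mean $r_jt/|t|$, which exists by (G1). Otherwise take $G=G_0$. Then $\mathbb EG=t$. Since $r_j\le B\max\{|t|,\sqrt\eta\}$,
$$
\mathbb E|G|^2\le k^2r_j|t|+k^2B\eta\le2k^2B(|t|^2+\eta).\qquad∎
$$

*Proof of Lemma 4.* Let $g$ be an optimal score for $Q\circ\mathcal U$ with $|g|\le1$. Put
$$
a(t):=\mathbb E[g\mid t],\qquad b(t):=\mathbb E[|g|^2\mid t],\qquad h(t):=|t|^2+\eta .
$$
Let $m_x:=\min_{P\in\mathcal A_x}\mathbb E_P[2a_x-b]$, so that $\delta:=\Delta(Q\circ\mathcal U)=\sum_xm_x$. Linear programming duality gives $\alpha_x\ge0$ such that
$$
\sigma_x(t):=2a_x(t)-b(t)-m_x-\alpha_x\big(2t_x-h(t)\big)\ge0\qquad\text{for all }t\in\mathcal T .
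$$
Write $\alpha=\lambda\mathbf 1+\beta$ with $\beta\in Z$. Summing over $x$ yields
$$
\sum_x\sigma_x(t)+kb(t)+\delta=k\lambda h(t)-2\langle\beta,t\rangle . \tag{9}
$$
The left side is positive, so $\alpha\ne0$ and $\lambda>0$.

Let $r$ be the smallest shell radius. As $\eta\le r^2$, equation (9) at $t=rv_i$ gives $\langle\beta,v_i\rangle\le k\lambda r$ for all $i$. By (G2), $|\beta|\le k^2\lambda r$. Every $t\in\mathcal T$ satisfies $r|t|\le h(t)$, so $|\beta||t|\le k^2\lambda h(t)$. Inserting this into (9) gives
$$
\sum_x\sigma_x(t)+kb(t)+\delta\le3k^2\lambda h(t). \tag{10}
$$
By definition of $\sigma_x$,
$$
2a_x(t)-m_x-2\lambda t_x=\sigma_x(t)+b(t)+2\beta_xt_x-\alpha_xh(t).
$$
By (10) and $0\le\alpha_x\le k\lambda$, the right side has modulus at most $5k^2\lambda h(t)$. Subtracting this identity at two points $t,t'\in\mathcal T$, we get
$$
|a(t)-a(t')-\lambda(t-t')|\le5k^3\lambda\max\{h(t),h(t')\}. \tag{11}
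$$
For $t\ne0$ we have $5k^3h(t)\le10k^3\rho|t|=\theta|t|$. Apply (11) to $\rho v_1$ and $\rho v_2$. Since $|a|\le1$ and $|v_1-v_2|\ge\sqrt2$, it gives $\lambda\rho(\sqrt2-\theta)\le2$. Thus $\lambda\le2/\rho$.

Let $t_0$ be a point of $\mathcal T$ of least norm, so that $|t_0|^2\le\eta$. Define
$$
G:=\frac{g-a(t_0)}{\lambda}+t_0,\qquad K:=\frac7{\rho\lambda}\ge1 .
$$
The first bound in (5) follows from (11) with $t'=t_0$. By (10) and Jensen's inequality, $b(t)$ and $|a(t_0)|^2$ are both at most $3k\lambda h(t)$. Hence
$$
\mathbb E[|G|^2\mid t]\le\frac{3b(t)+3|a(t_0)|^2}{\lambda^2}+3|t_0|^2\le\Big(\frac{18k}\lambda+3\Big)h(t)\le Kh(t).
$$
Finally, (10) at $t_0$ gives $\delta\le6k^2\lambda\eta=42k^2\eta/(\rho K)$. ∎

*Proof of Lemma 5.* We have $\rho_1^2=\eta$ for even $\nu$ and $\rho_1^2=B\eta$ for odd $\nu$. So Definition 4 applies, and counting points gives $|\mathcal T|=N(\nu+1)$. Assume $\Delta(Q\circ\mathcal U)>0$, and take $G$ and $K$ from Lemma 4. It suffices to show that $K\ge cB$. Since $K\ge1$, we may assume $B\ge2$.

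Choose $\mu\in\mathbb R^{\mathcal T}\setminus\{0\}$ with $Q\mu=0$. Every scalar or vector function $\psi$ of the quantizer output satisfies
$$
\sum_t\mu(t)\,\mathbb E[\psi\mid t]=0. \tag{12}
$$
In particular $\sum_t\mu(t)=0$, so $\mu$ is not supported on the origin alone. Let $\omega_j:=\sum_i|\mu(\rho_jv_i)|$. Fix an index $j$ that maximizes $\omega_j\rho_j$, and call the maximum $M>0$. Define
$$
\Psi:=G\cdot\mathbb 1\{\theta\rho_j\le|G|\le2K\rho_j/\theta\}.
$$
For $t$ on shell $j$, the second bound in (5) gives
$$
\mathbb E[|G-\Psi|\mid t]\le\theta\rho_j+\frac{\theta}{2K\rho_j}\,\mathbb E[|G|^2\mid t]\le2\theta\rho_j .
$$
With the first bound in (5), this yields
$$
|\mathbb E[\Psi\mid t]-t|\le3\theta\rho_j\qquad\text{on shell }j. \tag{13}
$$

Let $R$ be the sum of $|\mu(t)|\,\mathbb E[|\Psi|\mid t]$ over all $t$ outside shell $j$. We bound its parts using $\omega_{j'}\le M/\rho_{j'}$.

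* On a shell $j'>j$, use $|\Psi|\le2K\rho_j/\theta$. The contribution is at most $(2KM/\theta)B^{-(j'-j)}$.
* On a shell $j'<j$, use $|\Psi|\le|G|^2/(\theta\rho_j)$ and (5). The contribution is at most $(2KM/\theta)B^{-(j-j')}$.
* If the origin is present, then $|\mu(0)|\le\sum_{j'}\omega_{j'}\le2M/\rho_1$ and $\mathbb E[|\Psi|\mid0]\le K\eta/(\theta\rho_1)$. As $\rho_1^2=B\eta$, the contribution is at most $2KM/(\theta B)$.

Summing the geometric series gives $R\le10KM/(\theta B)$.

We now bound $R$ from below. If the values of $\mu$ on shell $j$ all have the same sign, apply (12) to $\psi=|\Psi|$. By (13), this gives $R\ge(1-3\theta)M\ge7\theta M$. Otherwise apply (12) to $\psi=\Psi$. Then (13) and (G3) give
$$
R\ge\Big|\sum_i\mu(\rho_jv_i)\,\rho_jv_i\Big|-3\theta M\ge\Big(\frac1{2k}-3\theta\Big)M=7\theta M .
$$
In both cases $K\ge\frac7{10}\theta^2B$. ∎
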